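# Normalized Sampled Posterior p-Values Attenuate the Error in a Gaussian Prior: Finite-Sample Calibration in Log-Concave Discrete Regression with Many Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** A goodness-of-fit p-value computed at a single posterior draw is exactly uniform if the true parameter was itself drawn from the prior. Otherwise its justification rests on simulations and on limits with a fixed number of parameters.

**Methodology/Principal Findings:** We study regressions with $n$ observations, $k$ parameters, finitely many outcomes, a log-concave likelihood and a Gaussian prior. The true parameter is assumed to lie well inside a region where the slope and curvature of the log-likelihood are controlled. Let $h\le 1/2$ be the larger of the maximal leverage and the relative weight of the prior, and let $K$ be the Kullback-Leibler divergence of the true parameter law from the prior. We prove that the whole vector of quantile residuals at one posterior draw is within $C\{(K+1)\sqrt h\log(1/h)\}^{1/2}$ of independent uniforms in total variation. Here $C$ depends only on the regularity constant, and the power of $h$ cannot be improved. A weaker bound, with an added instability term, covers arbitrary discrepancy functions. In logistic regression with independent Gaussian covariates and a suitable isotropic prior, the residuals are asymptotically uniform at every parameter of a given norm as soon as $k=o(n)$.

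**Conclusions/Significance:** In these models, low leverage protects all tests based on the residuals against a wrong prior, however many parameters there are.

## Introduction

A goodness-of-fit (GOF) p-value can be read only if its distribution under a correct model is known. Posterior predictive p-values are generally not uniform [2], and recalibrating them takes many refits [3]. The sampled posterior p-value $p_{sp}$, introduced by Johnson [4,5] and developed by Gosselin [1], avoids both difficulties. One value $\tilde\theta$ is drawn from the posterior, and the data are tested against it as if it were known. The normalized version $p_{nsp}$ applies a test statistic to the randomized quantile residuals [9] computed at $\tilde\theta$. Related checks appear in [6-8].

The method is exact when the *statistical* prior $\pi$, used in the analysis, equals the *probabilistic* prior $\pi_0$, which generated the true parameter $\theta_0$. This is a weak guarantee. It is only an average over $\theta_0$, and in high dimension two priors that differ slightly in each coordinate are almost mutually singular.

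Gosselin [1] asked what happens when $\pi\ne\pi_0$, in particular for discrete data. His simulations showed little sensitivity to the prior unless it was too sharp or badly centered. He also named two gaps in the theory: it does not say when the limit is reached, and it does not cover models in which each parameter is informed by a limited number of observations.

We address both gaps for log-concave discrete regression. The relevant quantity is not the sample size but a leverage $h$, which is of order $k/n$ in balanced designs. Our main results are that:

(i) with a Gaussian prior, and for true parameters inside a regular region, the effect of prior misspecification on all residual tests is reduced by a factor of about $h^{1/4}$. Each test also has nearly its nominal frequentist level at all such parameters, except for a set of exponentially small prior probability (Theorem 1);

(ii) in logistic regression with Gaussian covariates and an isotropic prior that learns the signal strength, every test based on the residuals and the Gram matrix is asymptotically calibrated at each fixed parameter whose norm the prior supports, provided $k=o(n)$ (Theorem 2); and

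(iii) the exponent $1/4$ is optimal, and the condition $h\to0$ cannot be dropped (Theorem 3).

## Materials and Methods

### Review of earlier results

Exact uniformity under $\pi=\pi_0$ was proved by Johnson [5] for pivotal discrepancies and by Gosselin [1] for general ones. Yuan and Johnson [7] and Covington and Miller [8] use the same identity in hierarchical models. When $\pi\ne\pi_0$, this identity and Pinsker's inequality bound the calibration error by $\sqrt{K/2}$, where
$$K=\int\log\frac{d\pi_0}{d\pi}\,d\pi_0 .$$
That bound does not improve with more data, and we know of no published finite-sample bound for arbitrary test statistics that does.

At a fixed parameter of fixed dimension, Johnson [4] found the limit law of a chi-square statistic, using asymptotic normality of the posterior. Zhang [10] compared $p_{sp}$ with other Bayesian p-values. Gosselin [1] sketched an asymptotic argument for discrepancies that are continuous in $\theta$. The sketch leaves open how this continuity may depend on $n$, and his simulations contain an exception.

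Approximate co-sufficient sampling [11] and its Bayesian variant [12] do have finite-sample guarantees for arbitrary statistics. They are different procedures, which sample datasets from a conditional law instead of the fitted model.

Our proofs borrow three ideas. The influence of a prior is expressed through the divergence of a vector field, as in Rosa's work on Bernstein-von Mises theorems [13]. Lemma 2 adapts the biased-noise representation of Ivanisvili, van Handel and Volberg [14]. Lemma 3 builds on a classical Gaussian change of variables [15].

### Mathematical setting

**Model and prior.** Given $\theta\in\mathbb R^k$, the real observations $X_1,\dots,X_n$ are independent, with probability functions $f_i(y|\eta_i)$, where $\eta_i=z_i^T\theta$. The matrix $Z$ with rows $z_i^T$ has rank $k$. The statistical prior is $\pi=N(0,I_k)$. Any nondegenerate Gaussian prior takes this form after an affine change of parameter. Put
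$$S=(Z^TZ)^{1/2},\qquad h=\max\Big\{\max_i|S^{-1}z_i|^2,\ \|S^{-1}\|^2\Big\},\qquad \rho=\{\sqrt h\,\log(1/h)\}^{1/2}.$$
The first term in $h$ is the maximal leverage. The second compares the precision of the prior with that of the design. For $k$ groups of $m$ observations with one parameter per group, $h=1/m$. We will often use
$$|v|\le\sqrt h\,|Sv|,\qquad |z_i^Tv|\le\sqrt h\,|Sv|,\qquad |S^{-1}Z^Tw|\le|w| .\tag{1}$$

We make two assumptions, for a constant $A\ge2$ and an open convex set $\Theta\subset\mathbb R^k$:

(A1) each $X_i$ takes at most $A$ values, all with positive probability, and $\ell_i(y,\eta)=\log f_i(y|\eta)$ is concave and twice continuously differentiable in $\eta\in\mathbb R$;

(A2) for $\theta\in\Theta$, the derivatives in $\eta$ satisfy $|\ell_i'(y,\eta_i)|\le A$ and $|\ell_i''(y,\eta_i)|\le A$, and $-\sum_i\ell_i''(x_i,\eta_i)z_iz_i^T\succeq S^2/A$ for every dataset $x$.

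The prior need not concentrate on $\Theta$. We define the *core* of $\Theta$ by
$$\Theta^\circ=\{\theta:D(\theta)\ge3\},\qquad D(\theta)=\sqrt h\inf_{\theta'\notin\Theta}|S(\theta-\theta')| .$$
By (1), the core of $\{\max_i|\eta_i|<M+3\}$ contains $\{\max_i|\eta_i|\le M\}$, and the core of $\{|\theta|<R+3\}$ contains $\{|\theta|\le R\}$.

**Residuals and p-values.** Let $F_i$ and $G_i$ be the distribution and quantile functions of $f_i$. Draw $\tilde\theta$ from the posterior. Then draw the residuals $\tilde U_i$ independently and uniformly between $F_i(X_i-|z_i^T\tilde\theta)$ and $F_i(X_i|z_i^T\tilde\theta)$. We write $P_{\theta_0}$ or $P_{\pi_0}$ for probabilities when the true parameter is fixed or drawn from $\pi_0$.

Let $\lambda$ be the uniform law on $[0,1]^n$. If $(\theta,U)\sim\pi\otimes\lambda$ and $X_i=G_i(U_i|\eta_i)$, then $(\theta,U)$ and $(\tilde\theta,\tilde U)$ have the same conditional law given $X$. Since $X$ is a function of $(U,\theta)$, any discrepancy function can be written $d(u,\theta)$. Set
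$$p(u,\theta,\varepsilon)=\lambda\{u':d(u',\theta)>d(u,\theta)\}+\varepsilon\,\lambda\{u':d(u',\theta)=d(u,\theta)\},$$
where $\varepsilon$ is an independent uniform variable. For each $\theta$ this is uniform when $u\sim\lambda$. Then $p_{sp}=p(\tilde U,\tilde\theta,\varepsilon)$. When $d$ depends on $u$ alone, we call it a *test statistic* and write $p_{nsp}$.

For a general discrepancy, a level $\alpha$ and $s>0$, let $\tau_s$ be the $P_{\pi_0}$-probability that exactly one of
$$p(\tilde U,\tilde\theta,\varepsilon),\qquad p(\tilde U,\tilde\theta+sS^{-1}\xi,\varepsilon)$$
is at most $\alpha$, where $\xi\sim N(0,I_k)$ is independent. This is the chance that the decision changes when the parameter moves by about $s$ standard errors while the residuals stay fixed. It is zero for test statistics.

**Standard tools.** Besides the Hoeffding decomposition and the Efron-Stein inequality [18], we use three facts.

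(T1) Let $\mu$ have density $e^{-\Psi}$ on an open convex set, with $\nabla^2\Psi\succeq S^2/A$. Then $\mu$ satisfies a logarithmic Sobolev inequality [16]. Consequently [17,18],
$$\|F-\mu F\|_{L^q(\mu)}\le\sqrt{Aq}\,\big\||S^{-1}\nabla F|\big\|_{L^q(\mu)}\qquad(q\ge2),$$
and $\mu(e^{t(F-\mu F)})\le e^{Aht^2/2}$ for Lipschitz $F$ with $|S^{-1}\nabla F|\le\sqrt h$.

(T2) If nonnegative functions satisfy $g(\frac{\theta+\theta'}2)^2\ge g_1(\theta)g_2(\theta')$ for all $\theta,\theta'$, then $(\int g)^2\ge\int g_1\int g_2$ (Prékopa-Leindler [18]).

(T3) For bounded $g$, $\int g\,d\pi_0\le K+\log\int e^g\,d\pi$ [18].

Until the end of the proof of Theorem 1, $C$ denotes a power $A^c$, where $c$ is an absolute constant that may change from line to line.

## Results

### The sampled posterior p-value: finite-sample results

**Misspecification of the prior is attenuated by the factor $\rho$.**

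**Theorem 1:** *Assume (A1), (A2) and $h\le1/2$.*

*(i) For every probabilistic prior $\pi_0$,*
$$d_{TV}\big(\text{law of }\tilde U\text{ under }P_{\pi_0},\ \lambda\big)\le C\rho\sqrt{K+1}+\pi_0(\theta_0\notin\Theta^\circ).$$
*Hence $p_{nsp}$ is within this distance of the uniform law for every test statistic.*

*(ii) For every test statistic, every $\alpha\in(0,1)$ and every $t>0$,*
$$\pi\big\{\theta_0\in\Theta^\circ:\ |P_{\theta_0}(p_{nsp}\le\alpha)-\alpha|>t\big\}\le2\exp\{-t^2/(C\rho^2)\}.$$

*(iii) For every $\pi_0$, every discrepancy function, every $\alpha\in(0,1)$ and every $s>0$,*
$$|P_{\pi_0}(p_{sp}\le\alpha)-\alpha|\le C(K+1)(\rho+1/s)+\tau_s+\pi_0(\theta_0\notin\Theta^\circ).$$

All three statements follow from one moment bound.

**Proposition:** *Under the same assumptions, let $\varphi(\theta,u)$ be measurable, with $|\varphi|\le1$, $\int\varphi(\theta,u)\lambda(du)=0$ for all $\theta$, and $|\varphi(\theta,u)-\varphi(\theta',u)|\le\Lambda|S(\theta-\theta')|$. Put $\Delta(\theta_0)=1_{\Theta^\circ}(\theta_0)\,E_{\theta_0}\varphi(\tilde\theta,\tilde U)$. Then, for all $q\ge2$,*
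$$\|\Delta\|_{L^q(\pi)}\le Cq(\rho+\Lambda),\qquad\text{and}\qquad\|\Delta\|_{L^q(\pi)}\le C\sqrt q\,\rho\ \text{ if }\Lambda=0 .$$

**Proof of Theorem 1, given the Proposition.** If $\Lambda=0$, expanding the exponential gives $\int e^{\Delta^2/(C\rho^2)}d\pi\le2$. By (T3), $\int\Delta^2d\pi_0\le C\rho^2(K+1)$. Taking $\varphi=1_E(u)-\lambda(E)$ for a Borel set $E$ gives (i). Taking $\varphi=P\{p(u,\theta,\varepsilon)\le\alpha\}-\alpha$ and using Markov's inequality gives (ii).

For general $\Lambda$, the same reasoning gives $\int|\Delta|\,d\pi_0\le C(\rho+\Lambda)(K+1)$. The function $\varphi(\theta,u)=P\{p(u,\theta+sS^{-1}\xi,\varepsilon)\le\alpha\}-\alpha$ admits $\Lambda=1/s$, by the usual bound on the total variation distance between shifted Gaussians. Its expectation under $P_{\pi_0}$ is within $\tau_s$ of $P_{\pi_0}(p_{sp}\le\alpha)-\alpha$. This gives (iii). ∎

**The posterior reacts to single observations only through their score.** The idea behind the Proposition is as follows. Any test splits into terms that each perturb one observation. To first order, the posterior feels these terms through a single vector in $\mathbb R^k$. The same vector is produced by a displacement of $\theta$ of length $O(\sqrt h)$, which the prior hardly notices. Three lemmas make this precise.

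Since $|\Delta|\le1$, we may assume $h\le A^{-20}$ and $2\le q\le\rho^{-2}$. Then
$$8A^3qh\le1,\qquad q\sqrt h\le\sqrt q\,\rho .\tag{2}$$

Write $\mathbf E$ for integration of $(\theta,U)$ against $\pi\otimes\lambda$ over $\{\theta\in\Theta\}$, with $X_i=G_i(U_i|\eta_i)$. The total mass is at most 1. Given $X=x$, the law of $\theta$ is the posterior restricted to $\Theta$. We call it $\mu_x$; it satisfies (T1).

Fix a bounded function $r(\theta)\ge0$ with $0<\mathbf E\,r^{q/(q-1)}\le1$, and put $L(x)=\mu_x(r)>0$. By Jensen's and Hölder's inequalities, $\mathbf E\,L(X)^{q/(q-1)}\le1$ and $\mathbf E\,L(X)\le1$.

Let $x^{i,y}$ be $x$ with its $i$th entry replaced by $y$. An *array* is a family $c=(c_i(y))$ with $\sum_yc_i(y)=0$ for each $i$. Define
$$N(c)^2=\sum_i\Big(\sum_y|c_i(y)|\Big)^2,\qquad\sigma(c,\theta)=\sum_iz_i\sum_yc_i(y)\,\ell_i'(y,\eta_i).$$
For an array that is a function of $(\theta,U)$, put
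$$T(c)=\mathbf E\sum_{i,y}c_i(y)\,L(X^{i,y}).$$

**Lemma 1:** *(a) If $N(c)\le N$ almost everywhere, then $|T(c)|\le C\sqrt q\,N$. If also $\sigma(c,\theta)=0$ almost everywhere, then $|T(c)|\le Cq\sqrt h\,N$.*

*(b) $\mathbf E\sum_i\max_y\big\{\sqrt{L(X^{i,y})}-\sqrt{L(X)}\big\}^2\le Cq$.*

**Proof.** Fix $x$. Let $\bar\theta\in\Theta$ be the mean of $\mu_x$, and put $\bar\eta_i=z_i^T\bar\theta$ and $\zeta_i=|\eta_i-\bar\eta_i|$. With $g_{i,y}=\ell_i(y,\cdot)-\ell_i(x_i,\cdot)$,
$$R_{i,y}:=\frac{d\mu_{x^{i,y}}}{d\mu_x}=\frac{e^{g_{i,y}(\eta_i)}}{\mu_x(e^{g_{i,y}(\eta_i)})}.$$
For a fixed array $c$, let $F=\sum_{i,y}c_i(y)R_{i,y}$, so that $\mu_xF=0$. We claim that
$$\|F\|_{L^{2q}(\mu_x)}\le C\sqrt q\,|S^{-1}\sigma(c,\bar\theta)|+Cq\sqrt h\,N(c)\le C\sqrt q\,N(c).\tag{3}$$

By (T1), $\eta_i$ is sub-Gaussian with variance factor $Ah$. Since $|g_{i,y}'|\le2A$,
$$|\log R_{i,y}|\le2A\zeta_i+\log\mu_x(e^{2A\zeta_i})\le2A\zeta_i+\min(1,C\sqrt h).$$
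Since also $|g_{i,y}''|\le2A$,
$$|R_{i,y}\,g_{i,y}'(\eta_i)-g_{i,y}'(\bar\eta_i)|\le e_i:=C(\zeta_i+\sqrt h)\,e^{2A\zeta_i}.$$
The Cauchy-Schwarz inequality and (2) give $\|e_i\|_{2q}\le C\sqrt{qh}$.

Now $\nabla F=\sum_iz_i\sum_yc_i(y)R_{i,y}\,g_{i,y}'(\eta_i)$. Because each $c_i$ sums to zero, $\sum_iz_i\sum_yc_i(y)g_{i,y}'(\bar\eta_i)=\sigma(c,\bar\theta)$. By (1),
$$|S^{-1}\nabla F|\le|S^{-1}\sigma(c,\bar\theta)|+\Big(\sum_i\|c_i\|_1^2\,e_i^2\Big)^{1/2}.$$
Minkowski's inequality and (T1) give the first bound in (3). The second follows from $|S^{-1}\sigma|\le AN(c)$.

(a) Let $\bar c$ be the conditional mean of $c$ given $X$, and let $F_X$ be the corresponding function. Then $N(\bar c)\le N$ and
$$T(c)=\mathbf E\,\mu_X(rF_X)=\mathbf E\,r(\theta)F_X(\theta).$$
Hölder's inequality and (3) give the first claim.

If $\sigma(c,\theta)=0$, then $\sigma(\bar c,\bar\theta)$ is the conditional mean of $\sigma(c,\bar\theta)-\sigma(c,\theta)$. It therefore equals $Z^Tw$, where
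$$|w_i|\le A\,\mathbf E(\|c_i\|_1\zeta_i\,|X)\le C\sqrt h\ \mathbf E(\|c_i\|_1^2\,|X)^{1/2}.$$
Thus $|S^{-1}\sigma(\bar c,\bar\theta)|\le C\sqrt h\,N$, and (3) gives the second claim.

(b) For each $x$, choose maximizers $y_i$. There is a unit vector $w$ such that $F_x=\sum_iw_i(R_{i,y_i}-R_{i,x_i})$ satisfies
$$\sum_i\{L(x^{i,y_i})-L(x)\}^2=\mu_x(rF_x)^2\le L(x)\,\mu_x(rF_x^2).$$
The array defining $F_x$ has $N\le2$. Since $(\sqrt{L'}-\sqrt L)^2\le(L'-L)^2/L$, the quantity in (b) is at most $\mathbf E\,rF_X^2$. This is at most $Cq$ by Hölder's inequality and (3). ∎

**Every bounded test splits into one-observation terms.** On $\{1,\dots,B\}^n$, let $E_i$ average over the $i$th coordinate, and let $\operatorname{av}_b$ average over $b\in\{1,\dots,B\}$. For a function $g$ on this set and $0<t<1$, put
$$\psi_i^t=(I-E_i)\prod_{j\ne i}\{(1-t)I+tE_j\}\,g .$$
Differentiating $\prod_j\{(1-t)I+tE_j\}g$ in $t$ shows that $g$ minus its mean equals $\int_0^1\sum_i\psi_i^t\,dt$.

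**Lemma 2:** *If $g$ takes values in the unit ball of a Euclidean space, then at every point $a$,*
$$\sum_iE_i|\psi_i^t|^2\le\frac1t,\qquad\sum_j\sum_{i\ne j}\operatorname{av}_bE_i\big|\psi_i^t(a^{j,b})-\psi_i^t(a)\big|^2\le\frac4{t^2}.$$

**Proof.** Let $\omega_1,\dots,\omega_n$ be independent. Each equals a symbol $*$ with probability $1-t$ and is otherwise uniform on $\{1,\dots,B\}$. Let $\Phi(\omega)$ be the value of $g$ after $a_j$ is replaced by $\omega_j$ whenever $\omega_j\ne*$. The Hoeffding components of $\Phi$ satisfy
$$\sum_iE|\Phi_i|^2+\sum_{i<j}E|\Phi_{ij}|^2\le1 .$$

As a function of its $i$th coordinate $b'$, $\psi_i^t$ is $\Phi_i(b')$ centered over $b'\in\{1,\dots,B\}$. Its mean square is thus at most $E|\Phi_i|^2/t$.

Likewise, $\psi_i^t(a^{j,b})-\psi_i^t(a)$ is $(1-t)\{\Phi_{ij}(b',b)-\Phi_{ij}(b',*)\}$ centered over $b'$. Its mean square over $(b',b)$ is at most
$$2(1-t)^2\Big\{\frac1{t^2}+\frac1{t(1-t)}\Big\}E|\Phi_{ij}|^2\le\frac2{t^2}E|\Phi_{ij}|^2 .$$
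Summing gives both bounds. ∎

**The prior hardly notices small displacements.** For a Lipschitz vector field $V$ on $\mathbb R^k$, put $\mathcal DV=\theta^TV-\operatorname{div}V$. Derivatives of Lipschitz functions are understood almost everywhere, and $\|\cdot\|_F$ is the Frobenius norm.

**Lemma 3:** *Suppose that $|SV|\le\nu_0$ and $S(\nabla V)S^{-1}=J_1+J_2$. Suppose also that $J_1^TJ_1\preceq\Omega$ for a constant matrix $\Omega$ with $\operatorname{tr}\Omega\le\nu_1^2$, and that $\|J_2\|_F\le\nu_2$. Then*
$$\|\mathcal DV\|_{L^q(\pi)}\le C\{\sqrt q\,(\sqrt h\,\nu_0+\nu_1)+q\nu_2\}.$$

**Proof.** Let $\Pi$ project onto the $\min(k,\lfloor q\rfloor)$ leading eigenvectors of $\Omega$. Put $\Pi^\perp=I-\Pi$ and $J=J_1+J_2$. Split $V$ into $V_1=S^{-1}\Pi SV$ and $V_2=S^{-1}\Pi^\perp SV$.

For $V_1$, we have $|\operatorname{div}V_1|=|\operatorname{tr}\Pi J|\le\sqrt q(\nu_1+\nu_2)$ and $|\theta^TV_1|\le\nu_0|\Pi S^{-1}\theta|$. The Gaussian vector $\Pi S^{-1}\theta$ has covariance at most $h\Pi$, so its length has $L^q$ norm at most $C\sqrt{qh}$. This settles $V_1$.

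For $V_2$, put $\nu=(\sqrt h\,\nu_0+\nu_1)/\sqrt q+\nu_2$ and $t=\pm1/(2\nu)$. The matrix $\Pi^\perp J\Pi^\perp$ has operator norm at most $\nu$, Frobenius norm at most $\sqrt q\,\nu$, and trace $\operatorname{div}V_2$. Also $|V_2|\le\sqrt q\,\nu$.

In the coordinates $S\theta$, the map $\theta\mapsto\theta-tV_2(\theta)$ preserves $\Pi S\theta$. On each fiber it is the identity minus a $\frac12$-Lipschitz map, so it is injective. The power series of the logarithm bounds its Jacobian:
$$\det(I-t\Pi^\perp J\Pi^\perp)\ge\exp(-t\operatorname{div}V_2-t^2q\nu^2).$$
A change of variables in the Gaussian integral then gives
$$1\ge\int\exp\big(t\,\mathcal DV_2-\tfrac12t^2|V_2|^2-t^2q\nu^2\big)\,d\pi .$$
Hence $\int e^{|\mathcal DV_2|/(2\nu)}d\pi\le2e^q$. Since $x^q\le q^qe^x$ for $x\ge0$, we get $\|\mathcal DV_2\|_q\le Cq\nu$. ∎

**Proof of the Proposition.**

*Step 1: localization.* Let $\Psi$ be minus the logarithm of the unrestricted posterior density. It is convex on $\mathbb R^k$, with $\nabla^2\Psi\succeq S^2/A$ on $\Theta$.

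Suppose $D(\theta)\ge3$ and $D(\theta')<2$. Then $l=|S(\theta'-\theta)|\ge h^{-1/2}$, and $\theta_t=\theta+t(\theta'-\theta)$ lies in $\Theta$ for $0\le t\le1/(2l\sqrt h)\le1/2$. Therefore
$$\Psi(\theta)+\Psi(\theta')-2\Psi\Big(\frac{\theta+\theta'}2\Big)=\int_0^1\min(t,1-t)\frac{d^2}{dt^2}\Psi(\theta_t)\,dt\ge\frac1{8Ah}.$$
By (T2), $\pi(D\ge3|x)\,\pi(D<2|x)\le e^{-1/(8Ah)}$. Under $P_\pi$, given $X$, the variables $\theta_0$ and $\tilde\theta$ are independent posterior draws. So
$$P_\pi\{\theta_0\in\Theta^\circ,\ D(\tilde\theta)<2\}\le e^{-1/(8Ah)}.\tag{4}$$

Let $\chi=\min\{1,(D-1)_+\}$, so that $|S^{-1}\nabla\chi|\le\sqrt h$. Put $\hat\varphi(x)=\mathbf E(\chi\varphi\,|X=x)$ and $\Delta^*(\theta_0)=1_\Theta(\theta_0)E_{\theta_0}\hat\varphi(X)$. On $\Theta^\circ$,
$$|\Delta-\Delta^*|\le2P_{\theta_0}\{D(\tilde\theta)<2\}.$$
By (4), this error has $L^q(\pi)$ norm over $\Theta^\circ$ at most $2e^{-1/(8Ahq)}\le16Ahq\le C\sqrt q\,\rho$. Moreover,
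$$\int r\Delta^*d\pi=\mathbf E\,L(X)\hat\varphi(X)=\mathbf E\,\chi\varphi L(X).$$
By duality, applied to the positive and negative parts of $\Delta^*$, it suffices to bound $|\mathbf E\,\chi\varphi L(X)|$ uniformly in $r$.

*Step 2: binning.* Let $B=\lceil\rho^{-2}\rceil$ and $a_i=\lceil BU_i\rceil$. This choice gives
$$B^{-1/2}+\sqrt{Bh}\,\log B\le3\rho .\tag{5}$$
Let $\bar\varphi(\theta,a)$ and $\bar L(\theta,a)$ be the conditional means of $\varphi$ and $L(X)$ given $(\theta,a)$, and let $L_*$ be that of $\sqrt{L(X)}$. Then
$$|\mathbf E\,\chi(\varphi-\bar\varphi)L|=|\mathbf E\,\chi(\varphi-\bar\varphi)(L-L_*^2)|\le4\{\mathbf E\operatorname{Var}(\sqrt L\,|\theta,a)\}^{1/2}.$$

Given $(\theta,a)$, the $X_i$ are independent, and $X_i$ is constant unless the interior of bin $a_i$ contains a jump of $G_i(\cdot|\eta_i)$. Given $\theta$, that event has probability at most $A/B$. It is independent of the range of $y\mapsto\sqrt{L(X^{i,y})}$, which depends only on the other observations. The Efron-Stein inequality and Lemma 1(b) therefore give
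$$|\mathbf E\,\chi(\varphi-\bar\varphi)L|\le C\sqrt{q/B}\le C\sqrt q\,\rho .\tag{6}$$

Let $\kappa_i(y|b,\eta)$ be the probability that $X_i=y$ given $a_i=b$ and $\eta_i=\eta$. It is $B$ times the length of the overlap of bin $b$ with $(F_i(y-|\eta),F_i(y|\eta)]$, and $\operatorname{av}_b\kappa_i=f_i$. On $\Theta$ we have $|\partial_\eta F_i|\le A$, and at most $2A$ bins touch a jump. So $\kappa_i$ is Lipschitz in $\eta$, and
$$\operatorname{av}_b\Big(\sum_y|\partial_\eta\kappa_i(y|b,\eta_i)|\Big)^2\le CB .\tag{7}$$

*Step 3: one-observation terms.* Apply Lemma 2 to $g=\bar\varphi(\theta,\cdot)$, which has mean zero, and to its gradient in $\theta$. Write $\bar\varphi=\sum_i(\psi_i^0+\psi_i)$, with $\psi_i^0=\int_0^{1/B}\psi_i^t\,dt$ and $\psi_i=\int_{1/B}^1\psi_i^t\,dt$. Put $w_i=(E_i\psi_i^2)^{1/2}$. Minkowski's inequality gives
$$\sum_iE_i(\psi_i^0)^2\le\frac4B,\qquad\sum_iw_i^2\le4,\qquad\sum_iE_i|S^{-1}\nabla\psi_i|^2\le4\Lambda^2,\tag{8}$$
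$$\sum_j\sum_{i\ne j}\operatorname{av}_bE_i\{\psi_i(a^{j,b})-\psi_i(a)\}^2\le4\log^2B .\tag{9}$$

Define $c_i(y)=\chi E_i\{\psi_i\,\kappa_i(y|a_i,\eta_i)\}$, and define $c^0$ in the same way from $\psi^0$. These are arrays, because $E_i\psi_i=E_i\psi_i^0=0$. By (8), $N(c)\le2$ and $N(c^0)\le2B^{-1/2}$. Integrating out $U_i$ in the $i$th term gives $\mathbf E\,\chi\bar\varphi L=T(c)+T(c^0)$. By Lemma 1(a),
$$|\mathbf E\,\chi\bar\varphi L-T(c)|\le C\sqrt q\,\rho .\tag{10}$$

Finally, $\sigma(c,\theta)=Z^T\gamma$, where
$$\gamma_i=\chi E_i\{\psi_i\,s_i(a_i,\eta_i)\},\qquad s_i(b,\eta)=\sum_y\kappa_i(y|b,\eta)\,\ell_i'(y,\eta).$$
Note that $|s_i|\le A$, that $|\gamma_i|\le Aw_i$, and that $\gamma_i$ does not depend on $a_i$.

*Step 4: a displacement with the same score.* Let $I_i=\sum_yf_i(\ell_i')^2$ be the Fisher information for $\eta_i$, and put $H=\sum_iI_iz_iz_i^T$. On $\Theta$, (A2) gives $H\succeq S^2/A$ and $|I_i'|\le C$. Define
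$$V(\theta,a)=H^{-1}Z^T\gamma$$
on $\Theta$, and $V=0$ elsewhere. Since $\|SH^{-1}Z^T\|\le A$, we have $|SV|\le C$. The factor $\chi$ makes $V$ Lipschitz on $\mathbb R^k$.

Now $\bar L=\sum_xL(x)\prod_j\kappa_j(x_j|a_j,\eta_j)$. Gaussian integration by parts at fixed $a$ gives
$$\mathbf E(L\,\mathcal DV)=\mathbf E(V^T\nabla\bar L)=\mathbf E\sum_{j,y}E_j\{z_j^TV\,\partial_\eta\kappa_j(y|a_j,\eta_j)\}\,L(X^{j,y})=T(c^1)+T(c^2),$$
with the arrays
$$c_j^1(y)=z_j^TV(\theta,a)\,\partial_\eta f_j(y|\eta_j),$$
$$c_j^2(y)=\operatorname{av}_b\big[z_j^T\{V(\theta,a^{j,b})-V(\theta,a)\}\,\partial_\eta\kappa_j(y|b,\eta_j)\big].$$

For the first array, $N(c^1)\le A|ZV|\le C$ and
$$\sigma(c^1,\theta)=HV=Z^T\gamma=\sigma(c,\theta).$$
The second part of Lemma 1(a) thus gives $|T(c)-T(c^1)|\le Cq\sqrt h$.

For the second array, (7), (1) and (9) give
$$N(c^2)^2\le CBh\sum_j\operatorname{av}_b|\gamma(a^{j,b})-\gamma(a)|^2\le CBh\log^2B .$$
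Here we used that $\gamma_j$ does not depend on $a_j$. By Lemma 1(a) and (5), $|T(c^2)|\le C\sqrt q\,\rho$.

Combining these bounds with (2), (6), (10) and Hölder's inequality, we obtain
$$|\mathbf E\,\chi\varphi L|\le C\sqrt q\,\rho+\max_a\|\mathcal DV(\cdot,a)\|_{L^q(\pi)} .\tag{11}$$

*Step 5: the divergence.* Fix $a$, and let $Q=ZS^{-1}$, whose rows have length at most $\sqrt h$. Differentiating $HV=Z^T\gamma$ gives
$$S(\nabla V)S^{-1}=SH^{-1}Z^T(M_1+M_2).$$
The $i$th rows of $M_1$ and $M_2$ are the transposes of
$$\chi E_i(\psi_i\,\partial_\eta s_i)\,S^{-1}z_i\qquad\text{and}\qquad E_i\{s_i\,S^{-1}\nabla(\chi\psi_i)\}-I_i'\,(z_i^TV)\,S^{-1}z_i .$$

By (7), $|E_i(\psi_i\,\partial_\eta s_i)|\le C\sqrt B\,w_i$. So $J_1=SH^{-1}Z^TM_1$ satisfies
$$J_1^TJ_1\preceq\Omega:=CB\,Q^T\operatorname{diag}(w_i^2)\,Q,\qquad\operatorname{tr}\Omega\le CBh\le C\rho^2 .$$
By (8), $J_2=SH^{-1}Z^TM_2$ satisfies $\|J_2\|_F\le C(\Lambda+\sqrt h)$.

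If $\Lambda=0$, then $\Omega$ does not depend on $\theta$. Lemma 3 and (2) give $\|\mathcal DV\|_q\le C\sqrt q\,\rho$. In general, we absorb $J_1$ into $J_2$, and Lemma 3 gives $\|\mathcal DV\|_q\le Cq(\rho+\Lambda)$. With (11), this proves the Proposition. ∎

### The sampled posterior p-value: results for standard models

**Theorem 1 applies to logistic, probit and Poisson regression with any design.**

**Corollary 1:** *Let $M\ge1$ and $h\le1/2$. The conclusions of Theorem 1 hold with $\Theta^\circ$ replaced by $\{\max_i|\eta_i|\le M\}$ and with*

- *$C=e^{cM}$ in binary logistic regression;*
- *$C$ depending only on $M$ in binary probit regression;*
- *$C=(e^M+\log n)^c$ in Poisson log-linear regression.*

*Here $c$ is an absolute constant.*

**Proof.** Take $\Theta=\{\max_i|\eta_i|<M+3\}$. The binary cases are immediate.

In the Poisson case, censor each count at $J=\lceil2e^{M+3}+2\log n\rceil$. The log-probability of the top category is concave in $\eta$, because $P(X_i\ge J)$ is the distribution function of the logarithm of a gamma variable. Its first two derivatives are $E(X_i|X_i\ge J)-e^\eta$ and $\operatorname{Var}(X_i|X_i\ge J)-e^\eta$. On $\Theta$,
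$$E\{(X_i-J)^2\,|\,X_i\ge J\}\le\sum_jj^2(e^\eta/J)^j\le12e^\eta/J\le e^\eta/2 .$$
So the censored model satisfies (A1) and (A2) with $A=2J$.

For $\theta_0\in\Theta$, Chernoff's bound shows that some count reaches $J$ with probability at most $1/n\le h$. Otherwise the two models give the same posterior and the same residuals. The Proposition, and hence Theorem 1, carries over. ∎

**Corollary 2:** *Consider a sequence of binary logistic or Poisson regressions, and fix $\delta>0$.*

*(a) Suppose that $\max_i|z_i|$ is bounded and $h\le n^{-\delta}$. For any sequence of test statistics, $P_{\theta_0}(p_{nsp}\le\alpha)\to\alpha$ in $\pi$-probability.*

*(b) Suppose that $k\le n^{1/3-\delta}$, $h=O(k/n)$ and $\|Z\|\le n^{O(1)}$. For any fixed parameters with $|\theta_0|^2=O(k)$ and $\max_i|z_i^T\theta_0|=o(\log n)$, the total variation distance between the law of $\tilde U$ and $\lambda$ tends to zero.*

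**Proof.** For (a), take $M=(\log n)^{3/4}$. Then $C=n^{o(1)}$ and $\pi(\max_i|\eta_i|>M)\to0$, and Theorem 1(ii) applies.

For (b), let $\pi_0$ be uniform on $\{|S(\theta-\theta_0)|\le1/n\}$. Then $K=O(k\log n)$, and the laws of the data under $P_{\pi_0}$ and $P_{\theta_0}$ differ by $o(1)$ in total variation. Again $C=n^{o(1)}$, and $\rho^2K\le n^{-3\delta/2+o(1)}$. ∎

As an example of Theorem 1(iii), consider the raw-data statistic $\sum_iv_iX_i$ for an omitted covariate in binary logistic regression, with $|v|=1$ and $\max_i|v_i|\to0$. Let $h\to0$, with $K$ bounded and $\pi_0$ carried by $\{\max_i|\eta_i|\le M\}$ for a fixed $M$.

For $\theta\in\Theta$ and $U\sim\lambda$, the centered sums at $\theta$ and at $\theta+sS^{-1}\xi$ have mean squared difference at most $s\sqrt h$, and the first has variance bounded below. Let $s\to\infty$ with $s\sqrt h\to0$. By the Berry-Esseen theorem, the two decisions then agree with probability tending to one. By (4) and (T3), $\tau_s\to0$, so $p_{sp}$ is asymptotically uniform.

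**With Gaussian covariates, calibration holds at fixed parameters for $k=o(n)$.**

**Theorem 2:** *Let $Z_0$ be an $n\times k$ matrix of independent standard normal entries. Given $Z_0$, let the $X_i$ be independent binomial variables with a fixed number of trials and logits $Z_0\beta_0$. The vector $\beta_0$ is arbitrary, with a norm $b>0$ that does not depend on $n$.*

*Let the statistical prior be rotation invariant, and let $|\beta|$ have a fixed density $g$ under it. Assume that $g$ is bounded, vanishes outside a compact subset of $(0,\infty)$, and is continuous and positive at $b$.*

*If $k/n\to0$, then*
$$d_{TV}\big(\text{law of }(\tilde U,Z_0Z_0^T),\ \lambda\otimes\text{law of }Z_0Z_0^T\big)\to0 .$$
*Hence $p_{nsp}$ is asymptotically uniform for any sequence of test statistics built from $\tilde U$ and $Z_0Z_0^T$.*

**Proof.** Here constants may depend on $b$, $g$ and the number of trials. Put $m=n/k$, $\theta=\sqrt k\,\beta/b$ and $Z=bZ_0/\sqrt k$.

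Multiplying $Z_0$ on the right by an independent uniform orthogonal matrix changes neither its law nor $Z_0Z_0^T$. Since the prior is rotation invariant, we may therefore take $\theta_0$ uniform on the sphere of radius $\sqrt k$. It then suffices to show that the law of $\tilde U$ given $Z_0$ approaches $\lambda$, uniformly over designs in an event of probability tending to one.

*The design.* The extreme singular values of an $n'\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt{n'}$, except with probability at most $2e^{-t^2/2}$ [19]. There are at most $e^{0.06n}$ sets of at least $0.99n$ rows. Take $t=\sqrt n/2$. With probability tending to one:

- $\|Z_0\|\le2\sqrt n$;
- every such set of rows has least singular value at least $\sqrt n/3$;
- every row has squared length $O(k+\log n)$.

Fix such a design. Then $h=O(m^{-1}\log m)$.

Let $\Theta=\{|\theta|<R\sqrt k\}$, with $R\ge5$ large enough for $\Theta$ to contain the support of the prior. On $\Theta$ we have $|Z\theta|^2\le4nb^2R^2$, so at least $0.99n$ rows have $|\eta_i|\le20bR$. Those rows alone give the curvature bound in (A2). Thus (A1) and (A2) hold with a constant $A$.

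*The Gaussian prior.* Let $\pi=N(0,I_k)$ and $y(\theta)=|\theta|-\sqrt k$. Let $\pi_0$ be $\pi$ conditioned on the shell $\{|y|\le1/m\}$, which lies in $\Theta^\circ$. Then $d\pi_0/d\pi=O(m)$ and $K=O(\log m)$.

Radial projection of the shell onto the sphere moves $Z\theta$ by $O(m^{-1/2})$. Replacing the sphere by $\pi_0$ therefore changes the law of the data by $o(1)$. By Theorem 1(i), the conclusion holds if the analysis uses $\pi$.

*The actual prior.* By (4) and $d\pi_0/d\pi=O(m)$, the posterior under $\pi$ is within $o_P(1)$ of $\mu_X$ in total variation. The actual posterior is proportional to $\varrho\,\mu_X$, where
$$\varrho(\theta)=\frac{g(b|\theta|/\sqrt k)}{g(b)}\exp\{\Gamma(|\theta|)-\Gamma(\sqrt k)\},\qquad\Gamma(t)=\frac{t^2}2-(k-1)\log t .$$
We have $\Gamma'(\sqrt k)=k^{-1/2}$, and $\Gamma''$ is bounded over the relevant radii. So $\varrho\le Ce^{Cy^2}$, and $\varrho\to1$ as $y\to0$, uniformly in $k$.

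By (T1), under $\mu_x$ the variable $y$ is sub-Gaussian about its mean $\bar y(x)$, with variance factor $Ah\to0$. Under $P_\pi$, given $X$ and $\theta_0\in\Theta$, the law of $\theta_0$ is $\mu_X$. Hence
$$P_{\pi_0}\{|y(\theta_0)-\bar y(X)|>h^{1/4}\}\le Cm\,e^{-1/(2A\sqrt h)}\to0 .$$
So $\bar y(X)\to0$, and then $\mu_X|\varrho-1|\to0$, in probability. The two posteriors thus merge in total variation. The residuals are generated from $(X,\tilde\theta)$ in the same way under both, which completes the proof. ∎

### The sampled posterior p-value: limits of calibration

**The exponents in Theorem 1(i) and Corollary 2(b) are optimal.**

**Theorem 3:** *Take $k$ groups of $m$ Bernoulli observations, with logit $\theta_j$ in group $j$ and $\pi=N(0,I_k)$. Then $n=km$ and $h=1/m$.*

*(a) If $m\to\infty$ and $k^3/n\to\infty$, then at $\theta_0=0$ the total variation distance between the law of $\tilde U$ and $\lambda$ tends to 1.*

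*(b) In Theorem 1(i), $\rho$ cannot be replaced by $h^{1/4+\delta}$ for any $\delta>0$.*

*(c) For fixed $m$ and $\alpha$, some test has a level that stays away from $\alpha$ on a set of fixed positive prior probability, however large $k$ is.*

**Proof.** (a) The groups are independent, so consider one of them. Let $T$ count its residuals in the interval $\mathcal I$ of length $m^{-1/2}$ centered at $1/2$. Under $\lambda$, $T$ has mean $\sqrt m$ and variance at most $\sqrt m$.

Let $N$ be the number of zeros, and let $t=f(0|\tilde\theta)$. Given $(X,\tilde\theta)$, the residuals are independent and uniform on $(0,t)$ or on $(t,1)$. Thus
$$Y_m:=E(T|X,\tilde\theta)-\sqrt m=(N-mt)\int_{\mathcal I}\Big(\frac{1_{u<t}}t-\frac{1_{u>t}}{1-t}\Big)du,$$
and $|Y_m|\le4|N-mt|/\sqrt m$ for $m\ge4$.

Put $W=m(\frac12-t)$, which has the sign of $\tilde\theta$. Integration by parts under the posterior gives
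$$E\{W(\tilde\theta+W+N-m/2)\}=E\{mt(1-t)\}\le m/4 .$$
Since $E(N-m/2)^2=m/4$, this implies $EW^2\le m$. Hence $Y_m$ is bounded in $L^2$, and $\operatorname{Var}T=O(\sqrt m)$.

By the central limit theorem and the one-dimensional Bernstein-von Mises theorem [20],
$$2\sqrt m\,\big(N/m-\tfrac12,\ t-N/m\big)\to(\xi_1,\xi_2)\sim N(0,I_2)$$
in law. So $Y_m$ converges in law to $-\xi_2\max\{-1,\min(1,\xi_1+\xi_2)\}$. Uniform integrability and Gaussian integration by parts give
$$EY_m\to-P(|\xi_1+\xi_2|\le1)<0 .$$

The sum of $T$ over the groups therefore has means that differ by order $k$ under the two laws, and variances $O(k\sqrt m)$. Chebyshev's inequality separates the laws when $k/\sqrt m\to\infty$, that is, when $k^3/n\to\infty$.

(b) Take $k=\lceil\sqrt m\log m\rceil$, and let $\pi_0$ be uniform on $[-1/n,1/n]^k$. The law of the data is within $o(1)$ of its law at $\theta_0=0$, so the distance tends to 1 by (a). However, $A$ can be held constant and $K=O(\sqrt m\log^2m)$, so $h^{1/4+\delta}\sqrt{K+1}\to0$.

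(c) Reject when $\tilde U_1\le\alpha$. The level depends only on the true logit of the first group. As this logit tends to $+\infty$, all observations in the group become ones. The level then tends to the posterior mean of $(\alpha-t)_+/(1-t)$, which is less than $\alpha$. ∎

## Discussion

### Summary of results

Theorem 1 multiplies the data-processing bound, of order $\sqrt K$, by a factor that tends to zero with the leverage. For a fixed regularity constant, the tolerated divergence $K$ is almost $h^{-1/2}$. The two priors can therefore be nearly singular while all residual tests stay calibrated. No Gaussian approximation of the posterior is used.

Two thresholds emerge in balanced designs. At a fixed parameter and a fixed design, all residual tests are calibrated together up to about $k=n^{1/3}$, and in general no further. Any one test is calibrated at most parameters for far larger $k$. These facts are compatible because the exceptional set in Theorem 1(ii) depends on the test. In Theorem 2, symmetry removes that set.

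### Comparison with other calibrated p-values

Approximate co-sufficient sampling [11,12] aims at validity for every statistic at every parameter. Theorem 3 shows that $p_{nsp}$ cannot always offer this when $k$ is large. On the other hand, $p_{nsp}$ needs only one posterior draw and independent uniform variables. It involves no conditional sampling of datasets and, unlike [3], no refitting. Theorems 1 and 2 quantify how much validity is available at this cost.

### Notes on choosing the prior

Theorem 1 agrees qualitatively with the asymmetry that Gosselin [1] observed with conjugate priors. In one dimension, with $\pi_0=N(\mu,v)$,
$$K=\tfrac12(\mu^2+v-1-\log v).$$
A statistical prior that is too wide costs only a logarithm, and widening it increases neither $h$ nor $A$. A prior that is too narrow or off-center has a quadratic cost.

Errors add across coordinates. A common prior scale that is wrong by a fixed factor gives $K$ of order $k$. With many parameters it is therefore safer to let the data learn the scale, as in Theorem 2.

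### Final remarks

Our results concern calibration under a correct likelihood, and not power. The constants were not optimized and should not be used as numerical corrections. If $\tilde\theta$ comes from an approximate sampler, its total variation error must be added to the bounds. We do not claim that $\tau_s$ is small for every discrepancy function, and we have not treated continuous responses or likelihoods that are not log-concave.
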